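\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Largest Spectral Gap of a ReLU Transition Graph:\\ Each Further Layer Adds $d-1$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral gap of the ReLU Transition Graph (RTG) has been proposed as a quantity to favor in training and architecture search. We determine how large it can be made. Let a network have $L$ hidden layers, input dimension $d\ge3$ and $N$ linear regions, and put $s=(d-1)L+1$. Whatever its widths and weights, its gap is at most $C_dN^{-2/s}\log^2N$. For every $d\ge3$ and $L$ we construct networks whose RTGs have bounded degree and gap at least $c_{d,L}N^{-2/s}$. The best RTG therefore expands like a grid of dimension $s$, up to logarithms. If edges are instead defined only by Hamming distance between activation patterns, the sharp dimension is $dL$. Hence two definitions that have been treated as equivalent obey different laws. A constant gap requires depth $\Omega(\log N/\log\log N)$, and at fixed depth the gap decays exponentially in the region entropy.
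\end{abstract}

\section{Introduction}
A ReLU network cuts its input space into convex regions, and its ReLU Transition Graph records which regions are neighbors~\cite{rtg1}. Dhayalkar~\cite{rtg2} asserts that this graph is an expander for wide random networks and relates its spectral gap $\lambda_2$ to generalization. He suggests preferring architectures and training runs with a larger gap, while measuring expressivity by the entropy of the regions.

These proposals raise an extremal question. \emph{If widths and weights can be chosen freely, how large a spectral gap can a network of depth $L$ with $N$ regions have?}

A cubical grid in $\R^d$ has gap of order $N^{-2/d}$. The standard deep networks with many regions do no better, since folding only produces a finer grid. On the other hand, convexity alone does not force small separators once $d\ge3$. It is therefore unclear whether depth helps at all, or whether a few wide layers already give an expander.

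We show that the answer lies in between. Up to logarithms, the optimal gap is that of a grid of dimension
\[
s=d+(d-1)(L-1)=(d-1)L+1 .
\]
Informally, a later layer contributes only $d-1$ dimensions because its regions must be long enough to carry paths across the cells of the previous layer.

\vspace{0.5em}
\noindent\textbf{Contributions.}
\begin{itemize}
\item For $d\ge3$, every network satisfies $\lambda_2\le C_dN^{-2/s}\log^2N$. The constant is independent of depth, width and degrees (Theorem~\ref{thm:upper}).
\item For all $d\ge3$ and $L\ge1$, the exponent is attained by RTGs of maximum degree at most $2dL$ (Theorem~\ref{thm:lower}). The two theorems also give the sharp exponent $1/s$ for the Cheeger constant.
\item For the graph defined by Hamming distance alone, the sharp exponent is $2/(dL)$ in every input dimension (Propositions~\ref{prop:hamup} and~\ref{prop:hamlow}).
\end{itemize}

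\section{Related Work}
\paragraph{Graphs of ReLU Regions}
Region adjacency graphs are studied in~\cite{liu,rtg1,rtg2}. Bosca et al.~\cite{bosca} examine their Fiedler partitions empirically. The closest structural work is that of Gaines and Bi~\cite{gaines} on average degree and diameter. Their lower bound on the diameter is $\Omega(\log N/\log n)$ for $n$ units. Proposition~\ref{prop:hamup} gives $\Omega_d(N^{1/(dL)})$. We know of no earlier sharp bound on the gap in terms of depth.

\paragraph{Region Counting and Folding}
At fixed $d$ and $L$, networks of width $m$ have at most order $m^{dL}$ regions~\cite{raghu,serra}, and the folding construction of Mont\'ufar et al.~\cite{montufar} attains this order. We use the zigzag maps of that construction; see also~\cite{telgarsky}. Fan et al.~\cite{fan} count simplices in triangulations of the regions. Lewandowski et al.~\cite{folds} study how straight input paths fold in Hamming space.

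\paragraph{Separators and Eigenvalues}
Spielman and Teng~\cite{st} bound the gap by $O(1/N)$ for planar graphs of bounded degree, and by $O(N^{-2/d})$ for well-shaped meshes. Shape assumptions matter: Loiskekoski and Ziegler~\cite{lz} construct simple $4$-polytopes whose separators all have nearly linear size. We make no assumption on shapes and restrict the depth instead.

\paragraph{Our Contributions in Context}
The upper bound uses the zone theorem~\cite{ess}, the Clarkson--Shor bound~\cite{cs} and a diameter estimate from~\cite{cfm}. It also borrows recursive triangulation from the theory of cuttings~\cite{chazelle} and ball growing from Leighton and Rao~\cite{lr}. The new step is to let the gap itself limit the number of units that act on any simplex, which removes width from the problem. The lower bound rests on a new configuration of slabs in a cube.

\section{Preliminaries and Definitions}
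Write $\sigma(z)=\max(z,0)$. A network $f$ on $\R^d$ has $L$ fully connected hidden ReLU layers of arbitrary widths. We identify a unit with its pre-activation, viewed as a function of the input.

\begin{definition}[Cells and Regions]
The only level-$0$ cell is $\R^d$. The units of layer $\ell$ are affine on each level-$(\ell-1)$ cell. Those taking both signs on it cut it into closed $d$-dimensional polyhedra, the \emph{level-$\ell$ cells}. The \emph{regions} are the level-$L$ cells, and $N$ is their number. The \emph{pattern} of a region records which units are positive on its interior. The \emph{Hamming diameter} $D$ is the largest Hamming distance between two patterns.
\end{definition}

By induction on the layers, a region is exactly the set where its positive units are $\ge0$ and all other units are $\le0$. Thus $R\cap R'$ is the face of $R$ on which the units distinguishing $R$ from $R'$ vanish. In particular, each facet of $R$ is shared with at most one other region.

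\begin{definition}[Transition Graphs]
The \emph{Hamming graph} $\widehat G_f$ joins two regions when their patterns differ in exactly one unit. The \emph{RTG} $G_f$ keeps those edges whose regions share a facet.
\end{definition}

The two conditions are presented as equivalent in~\cite{rtg2}, whose experiments use Hamming adjacency. They are not equivalent. Take first-layer units $x$ and $x-2$ and the second-layer unit $\sigma(x)-2\sigma(x-2)-1$. The disjoint regions $[0,1]$ and $[3,\infty)$ have patterns $100$ and $110$.

\begin{definition}[Generic Network]\label{def:generic}
A network is \emph{generic} if no unit vanishes on an open set and no two units vanish together on a $(d-1)$-dimensional set.
\end{definition}

In a generic network every shared facet is an edge of $G_f$. Almost all biases give a generic network. Indeed, choose them in order of layers. A piecewise affine function takes only finitely many constant values on open sets, or on $(d-1)$-dimensional pieces of earlier zero sets. So each bias has only finitely many bad values. Our upper bounds do not assume genericity.

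\begin{definition}[Expansion]
For a graph $G$, let $\vol S$ be the sum of the degrees in $S$, and let $V$ be the total volume. Put
\[
\lambda_2(G)=\min_{\varphi\text{ nonconstant}}\frac{\sum_{uv\in E}(\varphi(u)-\varphi(v))^2}{\min_c\sum_v\deg(v)(\varphi(v)-c)^2},
\qquad
h(G)=\min_{0<\vol S\le V/2}\frac{|\partial S|}{\vol S}.
\]
Both are taken to be $0$ if $G$ is disconnected. Graphs of unbounded size are \emph{expanders} if $\lambda_2$ is bounded away from zero.
\end{definition}

Here $\lambda_2$ is the gap of the normalized Laplacian, as in~\cite{rtg2}. Cheeger's inequality states that $h^2/2\le\lambda_2\le2h$~\cite{chung}. We always assume $N\ge2$.

\section{Theoretical Framework}

\subsection{Bounds for All Networks}
In this subsection $C$ depends only on $d$ and may change from line to line. All simplices are closed and $d$-dimensional. Fix a simplex $\Delta$ whose interior meets every region and every shared facet. We replace all cells by their intersections with $\Delta$, which changes neither graph.

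\begin{lemma}[The Gap Limits Local Width]\label{lem:width}
\leavevmode
\begin{enumerate}
\item[(a)] If $G_f$ or $\widehat G_f$ has gap $\lambda>0$, then $D\le5\lambda^{-1/2}\log N$.
\item[(b)] On a simplex inside a level-$\ell$ cell, at most $dD$ units of layer $\ell+1$ take both signs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each edge changes one unit, so $D$ is at most the graph diameter. We bound the latter as in~\cite{cfm}. The rescaled Chebyshev polynomial $p$ of degree $n$ has $p(0)=1$ and $|p|\le2e^{-n\sqrt{2\lambda}}$ on $[\lambda,2]$. Apply $p$ to the normalized Laplacian. Since $V\le N^2$, every entry of the result is at least $N^{-2}-2e^{-n\sqrt{2\lambda}}$. This is positive for
\[
n=\lfloor3\log N/\sqrt{2\lambda}\rfloor+1\le5\lambda^{-1/2}\log N,
\]
so the diameter is at most $n$.

(b) Such a unit is positive at one vertex of the simplex and negative at another. Choose points $x_0,\dots,x_d$ in interiors of regions, so close to the vertices that these signs persist. Each such unit distinguishes $x_0$ from some $x_i$, and at most $D$ units do so for each $i$.
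\end{proof}

We use two classical facts about $n$ hyperplanes in general position in $\R^d$.
\begin{itemize}
\item \emph{Zone theorem}~\cite{ess}. The cells whose interiors meet a further hyperplane have at most $Cn^{d-1}$ faces in total.
\item \emph{Clarkson--Shor bound}~\cite{cs}. At most $Cn^{\lfloor d/2\rfloor}(r+1)^{\lceil d/2\rceil}$ vertices are strictly separated from the interior of a given cell by $r$ or fewer hyperplanes.
\end{itemize}

\begin{lemma}[Covering by Simplices]\label{lem:cover}
Let at most $n$ hyperplanes, repetitions allowed, cut a simplex $\tau$ into closed cells, where $n\ge1$. Each family below can be covered by the stated number of simplices, each contained in one cell of the family:
\begin{enumerate}
\item[(a)] all cells: $Cn^d$;
\item[(b)] the cells meeting a given hyperplane: $Cn^{d-1}$;
\item[(c)] the cells separated from a given cell by at most $r$ of the hyperplanes: $Cn^{\lfloor d/2\rfloor}(r+1)^{\lceil d/2\rceil}$.
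\end{enumerate}
\end{lemma}

\begin{proof}
In (b), the interior of every cell in the family meets one of two nearby parallel hyperplanes. We work with these two.

Suppose first that the cutting hyperplanes and the facet hyperplanes of $\tau$ are in general position. Each cell is then a simple polytope, so its barycentric subdivision has $d!$ simplices per vertex. Each vertex lies in at most $2^d$ cells. The three bounds follow from the trivial vertex count, the zone theorem and the Clarkson--Shor bound.

In general, take a sequence of perturbations into general position that tends to the given arrangement. Eventually each original sign vector still defines a cell, and the conditions in (b) and (c) persist. Cover these perturbed cells, and pass to a subsequence along which all simplices converge. Each limit simplex lies in an original cell of the family, and every interior point of such a cell lies in a limit simplex. The full-dimensional limits therefore cover a dense subset of the family. Their union is closed, so they cover all of it.
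\end{proof}

\begin{proposition}[A Width-Free Region Count]\label{prop:hamup}
For every $d\ge1$ we have $N\le(CD)^{dL}$. Both $G_f$ and $\widehat G_f$ have gap at most $CN^{-2/(dL)}\log^2N$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:width}(b) and~\ref{lem:cover}(a) and induction, $\Delta$ is covered by $(CD)^{d\ell}$ simplices, each inside a level-$\ell$ cell. For $\ell=L$ every region contains one of them. Now apply Lemma~\ref{lem:width}(a).
\end{proof}

To improve this for $G_f$, we show that few edges can cross the boundary of a cell. Fix a hyperplane $\Pi$. Call a region $R$ \emph{exposed} in a simplex $\tau$ if $R\cap\tau$ is $d$-dimensional and meets $\Pi\cup\partial\tau$.

\begin{lemma}[A Zone Theorem for Deep Networks]\label{lem:zone}
Let $\tau$ lie in a level-$\ell$ cell. The sets $R\cap\tau$, with $R$ exposed in $\tau$, can be covered by $(CD^{d-1})^{L-\ell}$ simplices in total, each inside a region.
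\end{lemma}

\begin{proof}
For $\ell=L$ use $\tau$ itself. Otherwise cut $\tau$ by the at most $dD$ relevant units of layer $\ell+1$. If $R$ is exposed, then $R\cap\tau$ lies in a cell that meets $\Pi$ or one of the $d+1$ facet hyperplanes of $\tau$. Lemma~\ref{lem:cover}(b) covers all such cells by $CD^{d-1}$ simplices $\tau'\subset\tau$.

The $d$-dimensional sets among the $R\cap\tau'$ cover $R\cap\tau$. We claim that $R$ is exposed in each corresponding $\tau'$. If $R$ misses $\partial\tau'$, then, being connected, it lies in the interior of $\tau'$. It then misses $\partial\tau$, so it meets $\Pi$, and does so inside $\tau'$. This proves the claim. Apply downward induction to each $\tau'$.
\end{proof}

\begin{theorem}[Depth Bounds the Spectral Gap]\label{thm:upper}
Let $d\ge3$ and $s=(d-1)L+1$. Every network satisfies
\begin{equation}\label{eq:product}
N\,\lambda_2(G_f)\le C^LD^{s-2}\log^2N .
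\end{equation}
Consequently $\lambda_2(G_f)\le CN^{-2/s}\log^2N$ and $h(G_f)\le CN^{-1/s}\log N$.
\end{theorem}

\begin{proof}
Assume $\lambda=\lambda_2(G_f)>0$, so that $N\le V\le N^2$. Let $\rho$ be the Hamming distance between level-$1$ cells, and let $B(P,r)$ denote its closed balls. Let $\mu(P)$ be the total degree of the regions in $P$, divided by $V$. Then $\mu$ is a probability measure with $\mu(P)\ge N^{-2}$. Call a region \emph{outer} if it meets the boundary of its level-$1$ cell. An edge between different level-$1$ cells has two outer endpoints.

\emph{Step 1: counting in a ball.} We claim that there is a number $W\le C^LD^{s-2}$ such that, for all $P$, $r\ge0$ and hyperplanes $\Pi$,
\begin{equation}\label{eq:ball}
\vol\{R\text{ in }B(P,r):R\text{ is outer or meets }\Pi\}\le W(r+1)^2 .
\end{equation}
The ball is covered by $CD^{d-2}(r+1)^2$ simplices, each inside a level-$1$ cell. For $r+1\le D$ this follows from Lemma~\ref{lem:cover}(c), because $\lceil d/2\rceil\ge2$. For larger $r$ it follows from Lemma~\ref{lem:cover}(a).

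A region counted in \eqref{eq:ball} is exposed in each of these simplices that it meets in dimension $d$. Otherwise it would lie in the interior of that simplex and miss $\Pi$. By Lemma~\ref{lem:zone}, all these regions are covered by
\[
CD^{d-2}(r+1)^2(CD^{d-1})^{L-1}
\]
simplices, each inside a region. Every facet of a region contains a facet of one of the simplices covering it. Its degree is therefore at most $d+1$ times their number. Since $d-2+(d-1)(L-1)=s-2$, this proves \eqref{eq:ball}.

Now let $r$ be the least integer for which some ball $B=B(P_0,r)$ has $\mu(B)\ge1/2$. Put $J=\lceil2\log_2N\rceil$. We prove $\lambda V\le CWJ^2$, which gives \eqref{eq:product}. If a function $\varphi$ takes each of the values $0$ and $1$ on volume at least $V/16$, then
\begin{equation}\label{eq:test}
\lambda V\le32\sum_{RR'\in E}(\varphi(R)-\varphi(R'))^2 .
\end{equation}

\emph{Step 2: the case $r\le J$.} Mark a point in each region of $B$ and weight it by the degree. Let $\Pi=\{x_1=c\}$, where $c$ is a weighted median of the first coordinates of these points. Let $S$ be the set of regions of $B$ that are outer or meet $\Pi$. By \eqref{eq:ball}, $\vol S\le W(J+1)^2$. If $\vol S\ge V/8$, we are done, since $\lambda\le2$.

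Otherwise the regions of $B$ outside $S$ have volume at least $V/8$ on each side of $\Pi$. Let $A$ consist of those on one side. A neighbor of a region in $A$ lies in the same level-$1$ cell and has a point on that side. It therefore belongs to $A\cup S$. So at most $\vol S$ edges leave $A$, and we apply \eqref{eq:test} to the indicator of $A$.

\emph{Step 3: the case $r>J$.} Put $w=\lfloor(r-1)/J\rfloor\ge1$, so that $Jw<r\le2Jw$. Start with $Y=B$ and repeat the following until $Y$ is empty. Pick $P\in Y$ and $0\le j<J$ with
\[
\mu\bigl(Y\cap B(P,(j+1)w)\bigr)\le2\mu\bigl(Y\cap B(P,jw)\bigr).
\]
Such a $j$ exists because $2^J\mu(P)\ge1$. Call $Y\cap B(P,jw)$ a \emph{core}, and delete $B(P,(j+1)w)$ from $Y$.

Distinct cores are at distance greater than $w$, and their total mass is at least $1/4$. The $w$-neighborhood of one core lies in a ball of radius less than $r$, so it has mass less than $1/2$. If some core has mass at least $1/16$, let $A$ be that core. Otherwise let $A$ be a union of cores with mass between $1/16$ and $1/8$. In both cases, the cells at distance greater than $w$ from $A$ have mass at least $1/8$.

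For a region $R$ in the level-$1$ cell $P$, set $\varphi(R)=\max(0,1-\rho(P,A)/w)$. This changes by at most $1/w$ along an edge. It changes only on edges with an outer endpoint in $B(P_0,r+w)$. By \eqref{eq:ball} and \eqref{eq:test},
\[
\lambda V\le32W(r+w+1)^2/w^2\le CWJ^2 .
\]

\emph{Step 4: eliminating $D$.} Substituting Lemma~\ref{lem:width}(a) into \eqref{eq:product} gives $N\lambda^{s/2}\le C^L(5\log N)^s$. Since $L\le s$, this is the stated bound on $\lambda$. Cheeger's inequality gives the bound on $h$.
\end{proof}

\textit{Interpretation.} A later layer can split a simplex into about $D^d$ pieces, but only about $D^{d-1}$ of them reach its boundary. The others add volume and provide no way out.

\textit{Usefulness.} The bound holds for all weights. It therefore limits every initialization, regularizer and search over widths.

\subsection{Networks That Attain the Exponents}
Constants may now depend on $d$ and $L$. For a graph $\Gamma$, put $T_\Gamma(\varphi)=\sum_{uv\in E}|\varphi(u)-\varphi(v)|$. Let $\Poi(\Gamma)$ be the least nonnegative constant such that
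\[
\min_c\sum_v|\varphi(v)-c|\le\Poi(\Gamma)\,T_\Gamma(\varphi)\qquad\text{for all }\varphi.
\]
If all degrees are at most $\delta$, indicator functions give $h(\Gamma)\ge1/(\delta\Poi(\Gamma))$. Summing along shortest paths also gives
\begin{equation}\label{eq:near}
\sum_{\operatorname{dist}(u,v)\le r}|\varphi(u)-\varphi(v)|\le C_{\delta,r}\,T_\Gamma(\varphi).
\end{equation}

\begin{lemma}[Grids of Copies]\label{lem:grid}
Let $\Gamma$ have degrees at most $\delta$. Suppose it contains disjoint copies $\{a\}\times F$ of a graph $F$, indexed by $a\in A=\prod_{j=1}^n\{1,\dots,K_j\}$ with all $K_j\le K$. Assume that:
\begin{enumerate}
\item[(a)] every vertex is within distance $r$ of a copy;
\item[(b)] for each $j$ there is $U_j\subset F$ with $|U_j|\ge\theta|F|$ such that $(a,w)$ and $(a+e_j,w)$ are within distance $r$ whenever $w\in U_j$ and $a,a+e_j\in A$.
\end{enumerate}
Then $\Poi(\Gamma)\le C(\Poi(F)+K)$, where $C$ depends only on $n,\delta,r,\theta$.
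\end{lemma}

\begin{proof}
Write $T=T_\Gamma(\varphi)$. Choose a constant $g(a)$ on each copy so that $\sum_{a,w}|\varphi(a,w)-g(a)|\le\Poi(F)T$. Let $a$ be uniform in $A$, let $a'$ be obtained by resampling its $j$th coordinate, and let $w$ be independent and uniform in $U_j$. Then
\[
\E|g(a)-g(a')|\le2\,\E|\varphi(a,w)-g(a)|+\E|\varphi(a,w)-\varphi(a',w)|
\le\frac{(2\Poi(F)+CK)\,T}{\theta|A||F|}.
\]
For the second term we bounded the difference by the total variation along the grid line and used \eqref{eq:near}. Resampling the coordinates one at a time bounds $\E|g(a)-\E g|$ by $n$ times the right side. Hence
\[
\sum_{a,w}|\varphi(a,w)-\E g|\le C(\Poi(F)+K)T.
\]
Assign each remaining vertex to a vertex of a copy within distance $r$. This assignment has bounded fibers, so \eqref{eq:near} extends the estimate to all of $\Gamma$.
\end{proof}

The zigzag function
\[
\zeta_k(z)=\sigma(z)+2\sum_{b=1}^{k-1}(-1)^b\sigma(z-b)+(-1)^k\sigma(z-k)
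\]
maps each interval $[b,b+1]$, for $b=0,\dots,k-1$, affinely onto $[0,1]$. It is constant on either side of $[0,k]$. For even $k$ both constants are zero.

\begin{proposition}[Folding Is Optimal for the Hamming Graph]\label{prop:hamlow}
For all $d,L\ge1$ and $k\ge2$, some network of width $O(k)$ has $k^{dL}\le N\le Ck^{dL}$ and $\lambda_2(\widehat G_f)\ge cN^{-2/(dL)}$.
\end{proposition}

\begin{proof}
Treat each input coordinate $x$ separately, as in~\cite{montufar}. The first layer has units $x-b$ for $0\le b\le k$ and passes on $y=\zeta_k(x)$. Each later layer has units $ky-b$ for $0<b<k$, together with the always positive unit $y+1$, and passes on $\zeta_k(ky)$.

A pattern is determined by the number of positive units in each of these $dL$ groups. Hamming distance is the $\ell^1$ distance between these vectors of counts, so degrees are at most $2dL$. If all first-layer counts lie in $\{1,\dots,k\}$, every combination of the $k$ possible counts in each later group occurs. These patterns form the grid $\{1,\dots,k\}^{dL}$. Any other pattern reaches the grid in at most $d$ steps, by changing first-layer counts from $0$ to $1$ or from $k+1$ to $k$. Lemma~\ref{lem:grid}, with $F$ a single vertex, gives $\Poi(\widehat G_f)\le Ck$. Apply Cheeger's inequality.
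\end{proof}

For $G_f$ the paths must really cross the cells. We need thin tubes joining each pair of opposite facets of $Q=[0,1]^d$, all cut out by just $d-1$ ordered families of hyperplanes. We find them near the main diagonal, where a small displacement of a line changes the facets through which it passes.

\begin{lemma}[Slabs in a Cube]\label{lem:slabs}
For $d\ge3$ there are affine functions $u_{j,i}$, for $1\le j<d$ and $1\le i\le d$, and an affine function $u_d$ with the following properties.
\begin{enumerate}
\item[(S1)] On $Q$ we have $u_{j,i}>u_{j,i+1}+1$ for $i<d$.
\item[(S2)] For all $i_1,\dots,i_{d-1}$, the map $(u_{1,i_1},\dots,u_{d-1,i_{d-1}},u_d)$ is an affine bijection of $\R^d$. The preimage of $Q$ under it lies in the interior of $Q$.
\item[(S3)] For each $i$ and $c\in[0,1]^{d-1}$, orient the line $\{u_{j,i}=c_j\text{ for all }j<d\}$ by increasing $u_d$. It enters $Q$ through the relative interior of the facet $x_i=0$ and leaves through that of $x_i=1$.
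\end{enumerate}
These properties persist when small constants are added to the functions.
\end{lemma}

\begin{proof}
Let $\one=(1,\dots,1)$, $t(x)=\frac1d\sum_lx_l$ and $\nu(x)=2x_1-x_2-x_3$. Let $\Omega_i$ be the cone of vectors in $\one^\perp$ whose unique smallest coordinate is the $i$th. It is preserved by adding positive multiples of $e_l-\one/d$ for $l\ne i$. When $i\ge2$, the choice $l=1$ increases $\nu$, and a choice $l\in\{2,3\}\setminus\{i\}$ decreases it. So $\nu(\Omega_i)=\R$ for $i\ge2$.

We can therefore choose $p^i\in\Omega_i$ and $q^i\in-\Omega_i$ such that both $\nu(p^i)$ and $\nu(q^i)$ increase strictly with $i$. Choose a basis $\nu_1,\dots,\nu_{d-1}$ of the linear forms vanishing on $\one$, so close to $\nu$ that each $\nu_j$ has the same property. For small $\eta>0$ put
\[
v_{j,i}(x)=\nu_j(x)-\eta\bigl[(1-t(x))\nu_j(p^i)+t(x)\nu_j(q^i)\bigr],
\qquad v_d(x)=t(x)-\tfrac12 .
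\]
Since $0\le t\le1$ on $Q$, we have $v_{j,i}>v_{j,i+1}$ there. Any choice of one function for each $j\le d$ has independent linear parts. Its common zero is within $O(\eta)$ of the center of $Q$.

The line $\{v_{j,i}=0\text{ for all }j<d\}$ is
\[
t\longmapsto t\one+\eta\bigl((1-t)p^i+tq^i\bigr).
\]
Its $l$th coordinate is increasing. It equals $0$ at $t=-\eta p^i_l+O(\eta^2)$ and equals $1$ at $t=1-\eta q^i_l+O(\eta^2)$. For small $\eta$, coordinate $i$ is thus strictly the last to reach $0$ and strictly the first to reach $1$.

Fix such an $\eta$, and obtain the functions $u$ by multiplying all the functions $v$ by a large constant. This gives (S1)--(S3). By compactness, all three conditions are open.
\end{proof}

\begin{theorem}[The Exponent Is Attained]\label{thm:lower}
Let $d\ge3$, $L\ge1$ and $s=(d-1)L+1$. For every even $k\ge2$ there is a generic network of depth $L$ and width at most $2d^2k$ such that $G_f$ has degrees at most $2dL$ and
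\[
k^s\le N\le Ck^s,\qquad h(G_f)\ge c/k,\qquad\lambda_2(G_f)\ge c/k^2 .
\]
In particular, $h(G_f)\ge cN^{-1/s}$ and $\lambda_2(G_f)\ge cN^{-2/s}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the network.} Each unit receives one of $d$ colors. Layer $\ell$ takes a point $x$ and passes on a point $\Psi_\ell(x)\in Q$ that is linear in the outputs of the layer. This linear map is absorbed into the next weight matrix.

In layer $1$ the input is $x\in\R^d$. The units of color $j$ are $x_j-b$ for $0\le b\le k$, and $\Psi_1(x)_j=\zeta_k(x_j)$.

In a later layer the input is $x\in Q$. The units of color $j<d$ are $ku_{j,i}(x)-b$ for $1\le i\le d$ and $0\le b\le k$. The units of color $d$ are $u_d(x)$ and $u_d(x)-1$. Put
\[
\Psi_\ell(x)_j=\sum_{i=1}^d\zeta_k(ku_{j,i}(x))\quad(j<d),
\qquad\Psi_\ell(x)_d=\zeta_1(u_d(x)).
\]
By (S1) at most one term of each sum is nonzero, so $\Psi_\ell(x)\in Q$.

Add a small constant to each function $u$, separately in each layer and in order of layers. Units built from the same function have disjoint zero sets. The argument after Definition~\ref{def:generic} shows that avoiding finitely many values at each step makes the network generic.

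\emph{Step 2: the cells of one layer.} By (S1), the units of one color are strictly ordered on the domain of their layer. They divide it into a sequence of closed \emph{strips}, and only consecutive strips meet. Call a strip \emph{active} if it lies between the units indexed by $b$ and $b+1$ for the same affine function, and \emph{idle} otherwise. No two idle strips are consecutive. On an idle strip of color $j$, the $j$th coordinate of $\Psi_\ell$ is constant.

For a choice $a$ of one strip of each color, let $X_a$ be their intersection. The map $\Psi_\ell$ is affine on $X_a$. Call $a$ active if all its strips are active. In that case $X_a$ is a parallelotope which $\Psi_\ell$ maps bijectively onto $Q$; for $\ell\ge2$ this is (S2). The active choices form a grid, with side lengths $(k,\dots,k)$ for $\ell=1$ and $(dk,\dots,dk,1)$ for $\ell\ge2$. We record one consequence.

\smallskip\noindent
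$(\ast)$ Let $a$ be active, and obtain $a'$ by moving each color in a set $I$ to a neighboring strip. Then $X_a\cap X_{a'}$ is a face of $X_a$, and $\Psi_\ell$ maps it onto a face $\{y_j=\varepsilon_j\text{ for }j\in I\}$ of $Q$, where $\varepsilon_j\in\{0,1\}$. If all the new strips are idle, then $\Psi_\ell(X_{a'})$ is exactly this face.
\smallskip

\emph{Step 3: auxiliary graphs.} For a word $w=(a_\ell,\dots,a_L)$ of strip choices, define a closed convex set recursively by
\[
Z(\varnothing)=Q,\qquad Z(a_\ell,w')=X_{a_\ell}\cap\Psi_\ell^{-1}(Z(w')).
\]
Let $\Gamma_\ell$ be the graph on the words $(a_\ell,\dots,a_L)$ with nonempty sets, two words being adjacent when their sets meet. Thus $\Gamma_{L+1}$ is a single vertex. Adjacent words differ by at most one in every strip index, so all degrees are less than $3^{dL}$. Counting strips gives
\[
|\Gamma_\ell|\le Ck^{(d-1)(L+1-\ell)}\quad(\ell\ge2),\qquad|\Gamma_1|\le Ck^s .
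\]
For each active $a$, the words $(a,w)$ form a copy of $\Gamma_{\ell+1}$ in $\Gamma_\ell$. By $(\ast)$, every other vertex $(a',w)$ is adjacent to a vertex $(a,w)$ of such a copy.

\emph{Step 4: many short crossings.} For $\ell\ge2$, an \emph{$i$-wire} in $\Gamma_\ell$ is a path of at most $2(L+1-\ell)+1$ vertices whose first set meets the facet $x_i=0$ and whose last set meets $x_i=1$. We claim that, for each $i$, there are $k^{(d-1)(L+1-\ell)}$ vertex-disjoint $i$-wires.

This is clear for $\ell=L+1$. For smaller $\ell$, take a $d$-wire $w_1,\dots,w_n$ in $\Gamma_{\ell+1}$. Take one of the $k^{d-1}$ active choices $a$ whose strip of color $j$ lies in $\{0\le u_{j,i}\le1\}$ for every $j<d$. Define $a^-$ and $a^+$ by replacing the strip of color $d$ with $\{u_d\le0\}$ and $\{u_d\ge1\}$, respectively.

The set $Z(a,w_1)$ contains a point with $u_d=0$. Move from this point by decreasing $u_d$, keeping $u_{1,i},\dots,u_{d-1,i}$ fixed. While the point remains in $Q$, it lies in $X_{a^-}$ and its image under $\Psi_\ell$ is constant. By (S3) it reaches the facet $x_i=0$. The same argument at the other end shows that
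\[
(a^-,w_1),\ (a,w_1),\ \dots,\ (a,w_n),\ (a^+,w_n)
\]
is an $i$-wire. Different choices of $a$, or disjoint $d$-wires, give disjoint paths. The claim follows.

\emph{Step 5: expansion of the auxiliary graphs.} For $1\le\ell\le L$ we apply Lemma~\ref{lem:grid} to $\Gamma_\ell$ with $F=\Gamma_{\ell+1}$. Condition (a) was checked in Step 3. Let $U_j$ consist of the first vertices of the disjoint $j$-wires in $F$. By Steps 3 and 4, $|U_j|\ge c|F|$.

Let $a,a'$ be consecutive in direction $j$ in the grid of active choices. Their strips of color $j$ are neighbors or are separated by one idle strip. In either case $(\ast)$ gives $\varepsilon\in\{0,1\}$ such that $(a,w)$ and $(a',w)$ are within distance two whenever $Z(w)$ meets $\{y_j=\varepsilon\}$. Starting from $w\in U_j$, follow its wire to the appropriate end, cross to the other copy, and follow the wire back. This takes at most $4L+2$ steps, which verifies (b). Hence
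\[
\Poi(\Gamma_\ell)\le C\bigl(\Poi(\Gamma_{\ell+1})+k\bigr),\qquad\text{and so}\qquad\Poi(\Gamma_1)\le Ck .
\]

\emph{Step 6: passing to the RTG.} By genericity, the regions are exactly the $d$-dimensional sets $Z(w)$ with $w\in\Gamma_1$, and each region has a unique word. Every word of active choices gives a region, so $k^s\le N\le Ck^s$. An edge of $G_f$ changes one strip index by one, so degrees are at most $2dL$.

For each $w\in\Gamma_1$ choose a region $\pi(w)$ meeting $Z(w)$, taking $\pi(w)=Z(w)$ when this set is a region. The map $\pi$ is onto and has fibers of size at most $3^{dL}$.

If $w,w'$ are adjacent, then $Y=Z(w)\cup Z(w')$ is connected and meets at most $2\cdot3^{dL}$ regions. These regions induce a connected subgraph of $G_f$. To see this, take a connected open neighborhood of $Y$ that meets no other region. It stays connected when all faces of dimension at most $d-2$ are removed, and every shared facet is an edge by genericity. Thus $\pi(w)$ and $\pi(w')$ are at bounded distance in $G_f$. By \eqref{eq:near},
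\[
\min_c\sum_R|\varphi(R)-c|\le\min_c\sum_w|\varphi(\pi(w))-c|
\le Ck\,T_{\Gamma_1}(\varphi\circ\pi)\le Ck\,T_{G_f}(\varphi).
\]
Therefore $h(G_f)\ge c/k$, and Cheeger's inequality completes the proof.
\end{proof}

\textit{Interpretation.} A fixed proportion of the regions in each active cell lie on short paths across it. A new layer then multiplies the number of regions by about $k^{d-1}$, and costs only a constant factor in the bound on the gap.

\textit{Usefulness.} At a given region count, depth $L+1$ permits a polynomially larger gap than any network of depth $L$, however wide. The layers can be given equal widths by adding constant positive units.

\subsection{Consequences}
\begin{corollary}[Depth, Entropy and Width]\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $d\ge1$ and $L$, no sequence of networks with $N\to\infty$ has expanders as its RTGs or as its Hamming graphs.
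\item[(b)] For fixed $d\ge3$, expander RTGs require
\[
L\ge(1-o(1))\frac{\log N}{(d-1)\log\log N}.
\]
\item[(c)] Let $d\ge3$, and let $H$ be the region entropy under any input distribution. If $H\ge s$, then $\lambda_2(G_f)\le C_dH^2e^{-2H/s}$.
\item[(d)] For fixed $d\ge3$ and $L$, and large $m$, the maximum of $N\lambda_2(G_f)$ over networks of width $m$ lies between $cm^{s-2}$ and $Cm^{s-2}\log^2m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:hamup}. For (b), take logarithms in Theorem~\ref{thm:upper}, whose final constant is independent of $L$. For (c), note that $H\le\log N$ and that $x^2e^{-2x/s}$ decreases for $x\ge s$. The lower bound in (d) is Theorem~\ref{thm:lower}. The upper bound follows from \eqref{eq:product}, using $D\le Lm$ and $N\le(CLm)^{dL}$.
\end{proof}

\textit{Implication.} With continuously distributed parameters, the first layer almost surely has $m$ distinct hyperplanes, so $N\ge m+1$. Thus, at fixed depth and input dimension, the expander assertion of \cite[Lemma IV.1]{rtg2} fails in the spectral sense under every such initialization. Part (c) shows that large entropy and a large gap are competing goals.

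\section{Examples}
We report no numerical experiments. The following comparisons follow from the proofs above and from the spectrum of a grid.

\subsection{Example 1: Two Layers in Three Dimensions}
The RTG of the folding network in Proposition~\ref{prop:hamlow} is a $d$-dimensional grid of side $k^L+2$. For $d=3$ and width $m$, the orders of magnitude are as follows, up to a factor $\log^2m$ in the gap of the last row.
\begin{center}
\begin{tabular}{l|c|c|c}
\textbf{Network} & $N$ & $\lambda_2(G_f)$ & \textbf{Gap in terms of} $N$\\\hline
One-layer grid & $m^3$ & $m^{-2}$ & $N^{-2/3}$\\
Two-layer folding & $m^6$ & $m^{-4}$ & $N^{-2/3}$\\
Theorem~\ref{thm:lower} with $L=2$ & $m^5$ & $m^{-2}$ & $N^{-2/5}$
\end{tabular}
\end{center}
The Hamming graph of the folding network has gap at least $cN^{-1/3}$. For large $N$ this exceeds the gap of every two-layer RTG on $\R^3$ with as many regions. A gap computed from Hamming adjacency can therefore overstate the geometric one by a power of $N$, even when every region has been found.

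\subsection{Example 2: The Line and the Plane}
For $d=1$ a connected RTG is a path, with gap of order $N^{-2}$. For $d=2$ it is planar. If its degrees are at most $\delta$, the Spielman--Teng theorem~\cite{st} bounds the second eigenvalue of its combinatorial Laplacian, and hence $\lambda_2$, by $8\delta/N$. One-layer grids attain both orders. So among RTGs of bounded degree, depth improves the exponent exactly when $d\ge3$.

\section{Conclusion}
For every depth $L$ and input dimension $d\ge3$, the largest spectral gap of an RTG with about $N$ regions is $N^{-2/((d-1)L+1)}$, up to constants and a factor $\log^2N$. For Hamming adjacency the dimension $(d-1)L+1$ is replaced by $dL$.

We have not decided whether the logarithmic factor is necessary. We have also not found the sharp exponent for planar RTGs of unbounded degree. Our extremal networks are designed by hand, and we make no claim that training finds them or that their gap improves generalization.

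\section{Broader Impact}
These results are mathematical. Their practical bearing is on diagnostics: reported RTG gaps should specify the adjacency rule, and should be compared with the depth and region count in view.

\end{document}
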